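# What a Nonparametric Mixture of Factor Analyzers Learns From a Manifold: Rank, Number of Components and Compressive Sensing Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Dirichlet process mixture of factor analyzers is meant to cover a manifold with flat Gaussians whose rank is the intrinsic dimension. We determine what its posterior does with $n$ samples from a generic $d$-dimensional manifold in $\mathbb R^N$. Outside a sparse set of critical values of $N$, there is an explicit integer $w$, of order $N^{1/(d+1)}$, such that the components learn the osculating spaces of order $w-1$. Their approximate rank converges to $\binom{d+w-1}{d}-1$, which grows like $N^{d/(d+1)}$. For a curve in $\mathbb R^{128}$ it is ten. The bulk of the data occupies on the order of $n^{d/(2w+d)}$ components, and we identify their covariances up to constant factors. The intrinsic dimension can still be read from their spectra. We also prove that closed-form compressive sensing inversion with the learned model recovers new signals from the manifold using only $d+1$ random measurements.**

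***Index Terms*—Compressive sensing, Dirichlet process, intrinsic dimension, manifold learning, mixture of factor analyzers, osculating space, posterior asymptotics.**

## I. Introduction

Compressive sensing (CS) recovers a signal on a low-dimensional manifold from a few random projections [2], provided that the manifold is known. Chen *et al.* [1] proposed to learn it from training data as a mixture of factor analyzers (MFA). A Dirichlet process (DP) selects the number of components, a Beta process selects their ranks, and Bayes' rule inverts the measurements in closed form. In their interpretation the rank is the intrinsic dimension and the number of components reflects curvature. Their recovery bounds assume that the signal is drawn from the mixture itself.

Their first example is the curve traced in $\mathbb R^{128}$ by a shifted Gaussian pulse. With a truncated DP they found one dominant factor per component. A sampler without truncation gave fewer components with more factors each, and they set it aside. We show that this tendency is built into the exact posterior. For a sampled Gaussian pulse, the number of factors that stand above the noise converges to ten, and the number of components holding the bulk of the data grows like $n^{1/23}$.

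The closest earlier result is due to Berenfeld, Rosa and Rousseau [3]. They bound the posterior contraction rate for densities on a tube around a manifold, using priors that pool covariance eigenvalues across components, and they leave open the case of data on the manifold. Conjugate DP mixtures are observed to fit such data poorly [3], [4], and the prior cost of many small variances also appears in the upper bounds of [5]. Consistency has been studied for the number of components of a finite mixture [6] and for the rank of a single linear factor model [7], [8]. On a curved manifold neither quantity has a true value, and the posterior chooses its own clusters. The covariance of a *prescribed* small patch is well understood [9], [10]. To our knowledge, the size, shape and rank that the posterior selects have not been determined.

For recovery, $d+1$ measurements suffice when the signal is drawn from a known mixture of rank-$d$ Gaussians [11]. Guarantees for approximate models [12], [13] use more measurements as the target accuracy improves.

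This paper makes three contributions.

- We find the size, noise level and covariance of a typical posterior component, with matching upper and lower bounds (Theorem 1).
- We deduce the limiting approximate rank, the growth of the number of components, the distance of the learned model from the manifold, and a consistent estimate of $d$ (Corollary 1).
- We bound the CS error of the learned model for new signals from the manifold, for every $m\ge d+1$ (Theorem 2).

Three ideas are borrowed. The relation between the volume of an ellipsoid and the mass of a manifold inside it, and the use of invariant theory to study it, come from Oberlin [14] and Gressman [15]. Lemma 3 is a posterior analogue of Lindsay's optimality condition for mixture likelihoods [16]. The averaging over projections in Theorem 2 follows the classical proof of the projection theorems [17].

Sections II and III describe the model and the inversion. Section IV contains the results and proofs, Section V gives examples, and Section VI concludes.

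## II. Nonparametric Mixture of Factor Analyzers on a Manifold

### A. The Prior

The model for $x_1,\dots,x_n\in\mathbb R^N$ is

$$G\sim\mathrm{DP}(\eta G_0),\qquad \theta_i\mid G\sim G,\qquad x_i\mid\theta_i\sim\mathcal N(\mu_i,\Sigma_i),$$

where $\theta=(\mu,\tilde A,\Delta,z,\alpha)$ and

$$\Sigma=AA^\top+\alpha^{-1}I,\qquad A=\tilde A\,\mathrm{diag}(\Delta_1z_1,\dots,\Delta_Kz_K). \tag{1}$$

Under $G_0$ the following variables are independent.

- The mean $\mu$ is a nonsingular Gaussian, centered at a fixed point or at the sample mean.
- The entries of $\tilde A\in\mathbb R^{N\times K}$ are $\mathcal N(0,1/N)$.
- Each $\Delta_j$ is normal with a Gamma precision, hence Student-$t$.
- The vector $z\in\{0,1\}^K$ is Beta–Bernoulli.
- The variable $\alpha^\gamma$ is Gamma distributed, for a fixed $\gamma>0$.

The concentration $\eta$ is fixed or Gamma distributed. All hyperparameters are arbitrary fixed positive numbers. The case $\gamma=1$ is the prior of [1] without truncation of the DP.

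Write $\mathcal N(x;\theta)$ for the Gaussian density and $p_G(x)=\int\mathcal N(x;\theta)G(d\theta)$. Ties among the $\theta_i$ partition the indices into clusters, and $n_i$ is the size of the cluster containing $i$. We use three standard facts [18], [19].

- **(D1)** Given the data and the partition, the parameter of a cluster $\mathcal I$ has law proportional to $\prod_{i\in\mathcal I}\mathcal N(x_i;\theta)G_0(d\theta)$.
- **(D2)** Given the data and $G$, $\theta_i$ has law $\mathcal N(x_i;\theta)G(d\theta)/p_G(x_i)$.
- **(D3)** If $G\sim\mathrm{DP}(\eta G_0)$, $v\sim\mathrm{Beta}(1,\eta)$ and $\theta\sim G_0$ are independent, then $(1-v)G+v\delta_\theta\sim\mathrm{DP}(\eta G_0)$.

### B. The Data

Let $M\subset\mathbb R^N$ be an embedded $C^\infty$ manifold of dimension $d<N$. Let $P$ have a bounded density on $M$ and compact support $S\subset M$. We observe $x_i=s_i+\xi_i$, where the $s_i$ are i.i.d. from $P$. The errors $\xi_i$ are i.i.d. and independent of the $s_i$. Their law may depend on $n$, and $\xi_i=0$ is allowed.

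Probabilities refer jointly to the data and one exact posterior draw, with $n\to\infty$ and $M$, $P$ and the hyperparameters fixed. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, and compare matrices as quadratic forms. We write $\asymp_P$ when the factors in both directions are bounded in probability. We put $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$.

The indices are exchangeable. By Markov's inequality, a statement that holds for index 1 with high probability therefore holds, with high probability, for all but a small fraction of the indices.

## III. Compressive Sensing Using the Learned MFA

### A. CS Inversion

A posterior draw gives the finite mixture $\hat p=n^{-1}\sum_i\mathcal N(\cdot\,;\theta_i)$. Let $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$ has i.i.d. standard normal entries. Following [1], we reconstruct $x$ by its conditional mean under $\hat p$:

$$\hat x=\sum_i\lambda_i\left[\mu_i+\Sigma_i\Phi^\top(\Phi\Sigma_i\Phi^\top)^{-1}(y-\Phi\mu_i)\right], \tag{2}$$

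where $\lambda_i\propto\mathcal N(y;\Phi\mu_i,\Phi\Sigma_i\Phi^\top)$ and $\sum_i\lambda_i=1$.

### B. Illustration Using a Curve

The following heuristic is not used in the proofs. Take $d=\gamma=1$. An arc of length $h$ holds about $nh$ samples and has spread $h^j$ in its $j$th Frenet direction. The Gamma prior keeps the fitted standard deviation above roughly $(nh)^{-1/2}$ in every direction. The fitted density on the curve is therefore about

$$\prod_{j=2}^N\frac1{\max\{h^j,(nh)^{-1/2}\}}.$$

Lengthening the arcs worsens the fit in the directions above this floor, but lowers the floor in all the others. With $\ell$ directions above the floor, lengthening pays when $(N-\ell)/2>2+\dots+\ell$. The arcs therefore grow until about $\sqrt N$ directions stand above the noise. A proof must also exclude overlapping, elongated and disconnected clusters.

## IV. Rank, Number of Components and Reconstruction Error

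We begin with three definitions.

*a) Critical dimensions:* The number of multi-indices $\beta\in\mathbb N^d$ with $1\le|\beta|\le\ell$, and the sum of their orders, are

$$r_\ell=\binom{d+\ell}{d}-1,\qquad Q_\ell=d\binom{d+\ell}{d+1}.$$

The critical dimensions are

$$N_\ell=r_\ell+2\gamma\,(Q_\ell/d-1),\qquad d=N_1<N_2<\cdots. \tag{3}$$

For noncritical $N$, define $w\ge2$ by $N_{w-1}<N<N_w$. Put $r=r_{w-1}$, $Q=Q_{w-1}$ and

$$h=n^{-1/(2\gamma w+d)},\qquad k=nh^d=h^{-2\gamma w},\qquad L=h^{d-Q-w(N-r)}. \tag{4}$$

Note that $r<N$ and $L\ge1$. For $1\le j\le N$, let $w_j$ be the smaller of $w$ and $\min\{\ell:r_\ell\ge j\}$.

*b) Osculating covariance:* For a chart $\varphi$ with $\varphi(u)=x$, the osculating space of order $\ell$ is

$$V_\ell(x)=\mathrm{span}\{\partial^\beta\varphi(u):1\le|\beta|\le\ell\}.$$

It does not depend on the chart, and $V_1$ is the tangent space. With $\Pi_\ell(x)$ the orthogonal projector onto $V_\ell(x)$, define

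$$\Sigma_*(x)=\sum_{\ell=1}^{w-1}h^{2\ell}\,\Pi_\ell(x)+h^{2w}I. \tag{5}$$

The bound $\dim V_\ell\le r_\ell$ and Taylor's formula give, for $x,x'\in S$ with $\|x-x'\|\le h$,

$$\sqrt{\det\Sigma_*(x)}\lesssim h^d/L,\qquad \|x'-x\|_{\Sigma_*(x)}\lesssim1. \tag{6}$$

Where $\dim V_{w-1}=r$, the $j$th largest eigenvalue of $\Sigma_*$ is $\asymp h^{2w_j}$, and $\sqrt{\det\Sigma_*}\asymp h^d/L$. On compact sets of such points,

$$\Sigma_*(\varphi(u))\asymp\sum_{1\le|\beta|<w}h^{2|\beta|}\,\partial^\beta\varphi(u)\,\partial^\beta\varphi(u)^\top+h^{2w}I. \tag{7}$$

Expanding each $h^{|\beta|}\partial^\beta\varphi$ by Taylor's formula shows that on these sets

$$\Sigma_*(x)\asymp\Sigma_*(x')\quad\text{whenever }\|x-x'\|\lesssim h. \tag{8}$$

*c) Nondegeneracy:* Let $F:\mathrm{Sym}^w\mathbb R^d\to V_{w-1}(x)^\perp$ be the $w$th derivative of $\varphi$ followed by orthogonal projection, and extend it complex-linearly. The point $x$ is *nondegenerate* if

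- **(i)** $\dim V_{w-1}(x)=r$;
- **(ii)** $F(v,\dots,v)\ne0$ for every nonzero $v\in\mathbb C^d$;
- **(iii)** for some integer $J>d(N-N_{w-1})/(2\gamma w+d)$, the product of the $J$ largest singular values of $F\circ\mathrm{Sym}^wB$ is bounded away from zero over $B\in SL_d(\mathbb C)$.

These conditions do not depend on the chart. The next proposition, proved in the Appendix, gives a simple test for them and shows that they are generic.

***Proposition 1:***

1. If $\dim V_w(x)=r_w$, then $x$ is nondegenerate.
2. Nondegeneracy persists, with uniform constants, under small changes of the derivatives of order at most $w$. If a connected real-analytic $M$ has one nondegenerate point, then almost every point is nondegenerate.
3. Suppose that $r_w\le N$ or $N_{w-1}\ge r+d$. For any chart $\varphi$ and almost every polynomial map $f:\mathbb R^N\to\mathbb R^N$ of degree at most $w$, the map $\varphi+f\circ\varphi$ satisfies (i)–(iii) almost everywhere. For $\gamma=1$ this covers every noncritical $N>N_2$.

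From now on we assume that $N$ is noncritical, that $K\ge\max(r,2)$, that $P$-almost every point is nondegenerate, and that $\mathbb E\|\xi_1\|^2\lesssim h^{2w}$.

### A. Structure Result

***Theorem 1:*** The component to which $x_1$ is assigned satisfies

$$n_1\asymp_P nh^d,\qquad \alpha_1^{-1}\asymp_P h^{2w},\qquad \Sigma_1\asymp_P\Sigma_*(s_1),\qquad \|s_1-\mu_1\|_{\Sigma_1}=O_P(1).$$

In [1], the approximate rank counts the factors that are large relative to the noise. We define it as the number of eigenvalues of $AA^\top$ exceeding $\alpha^{-1}\log n$. Any factor that diverges more slowly than $h^{-2}$ could replace $\log n$.

***Corollary 1:***

1. *Rank.* With probability tending to one, the component of $x_1$ has approximate rank exactly
$$r=\binom{d+w-1}{d}-1.$$
In particular it has at least $r$ active factors. If $N>N_2$, then $r>d$.
2. *Subspaces.* For $1\le\ell<w$, the span of the leading $r_\ell$ eigenvectors of $\Sigma_1$ is within angle $O_P(h)$ of $V_\ell(s_1)$. With probability tending to one, exactly $d$ eigenvalues of $\Sigma_1$ exceed $\|\Sigma_1\|/\log n$.
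3. *Number of components.* For fixed $\epsilon\in(0,1)$, the smallest number of clusters that together hold at least $(1-\epsilon)n$ samples is $\asymp_P n^{d/(2\gamma w+d)}$.
4. *Accuracy.* A sample $x'$ from $\hat p$ satisfies $\mathrm{dist}(x',M)\asymp_P n^{-2/(2\gamma w+d)}$.

*Proof:* The $j$th eigenvalue of $\Sigma_1$ is $\asymp_P h^{2w_j}$, and $w_j<w$ exactly when $j\le r$. This gives both eigenvalue counts.

A unit vector $e\perp V_\ell(s_1)$ has $e^\top\Sigma_1e=O_P(h^{2\ell+2})$, while the leading $r_\ell$ eigenvalues are at least of order $h^{2\ell}$. The projection of $e$ on their eigenvectors is therefore $O_P(h)$, which gives the angle bound.

Part 3 holds because all but an arbitrarily small fraction of the samples lie in clusters of size comparable to $nh^d$.

For part 4, exchangeability lets us take $x'\sim\mathcal N(\mu_1,\Sigma_1)$. Split $x'-s_1$ into a tangent part $v=O_P(h)$ and a normal part $v'=O_P(h^2)$. Near $s_1$, $M$ is the graph of a Lipschitz function $f(v)=O(\|v\|^2)$ over the tangent space. Hence

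$$\mathrm{dist}(x',M)\asymp\|v'-f(v)\|=O_P(h^2).$$

By (5), some unit normal $e$ satisfies $\Sigma_*(s_1)\succeq h^4ee^\top$. On the event $\Sigma_1\succeq c^2\Sigma_*(s_1)$, the vector $x'$ thus contains an independent summand $ch^2\zeta e$, with $\zeta$ standard normal. This summand does not affect $v$. Consequently $\|v'-f(v)\|\le\delta h^2$ has conditional probability $O(\delta/c)$. ∎

### B. Recovery Result

***Theorem 2:*** Let $x\sim P$ and $\Phi$ be independent of each other and of the training. Fix $m$ with $d+1\le m\le N$, and put

$$\rho_m=\frac{w_{d+1}+\dots+w_m}{m-d}\in[2,w].$$

Then the estimate (2) satisfies

$$\|\hat x-x\|=\begin{cases}O_P(h^2\log n),&m=d+1,\\ O_P(h^{\rho_m}),&m\ge d+2.\end{cases}$$

If $w\ge3$ and $m>r_2$, then $\rho_m>2$. The reconstruction error is then of smaller order than the distance from the model's own samples to $M$.

### C. Proof of Theorem 1

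We first show that a typical component cannot be too thin for its size, and that it must give the data a high average density. We then show that only one shape meets both requirements. Put $R_i=\|x_i-\mu_i\|_{\Sigma_i}$.

***Lemma 1:*** $\mathbb E[\alpha_1^\gamma/n_1]\lesssim1$ and $\mathbb E R_1^2\lesssim1$.

*Proof:* The substitution $(\Delta,\alpha)\mapsto(\sqrt2\Delta,\alpha/2)$ doubles $\Sigma$ and has constant Jacobian. It changes each Student density by a bounded factor, so it multiplies the density of $G_0$ by at least $c\exp(c\alpha^\gamma)$. It multiplies $\mathcal N(x_i;\theta)$ by $2^{-N/2}e^{R_i^2/4}$.

Applying this substitution to the normalizing integral in (D1) gives, for every cluster $\mathcal I$,

$$\mathbb E\Big[\exp\Big(c\alpha^\gamma+\tfrac14\sum_{i\in\mathcal I}R_i^2\Big)\Bigm|\text{data, partition}\Big]\le C\,2^{N|\mathcal I|/2}.$$

By Jensen's inequality, the conditional mean of $\alpha^\gamma+\sum_{i\in\mathcal I}R_i^2$ is at most $C|\mathcal I|$. This proves the first claim. Summing over clusters and using exchangeability proves the second. ∎

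***Lemma 2:*** On the event that the sample mean lies in a fixed bounded set, each $x\in S$ has a parameter set $\Theta_x$ with $G_0(\Theta_x)\ge e^{-Ck}$, on which $\|\mu-x\|\le h^w$ and $\Sigma\asymp\Sigma_*(x)$.

*Proof:* Since $K\ge r$, we can write $\Sigma_*(x)=A_*A_*^\top+h^{2w}I$ with a bounded $N\times K$ matrix $A_*$. Define $\Theta_x$ by

$$\|\mu-x\|\le h^w,\qquad \|A-A_*\|\le h^w,\qquad h^{2w}\le\alpha^{-1}\le2h^{2w}.$$

Then $\|A^\top v\|$ and $\|A_*^\top v\|$ differ by at most $h^w\|v\|$, so $\Sigma\asymp\Sigma_*(x)$.

Given that all $z_j=1$, the pair $(\mu,A)$ has a density bounded below on bounded sets. The first two conditions thus have probability $\gtrsim h^C$. The third says that $2^{-\gamma}k\le\alpha^\gamma\le k$, which has probability at least $e^{-Ck}$. Since $k$ is a positive power of $n$, the lemma follows. ∎

Fix $\epsilon>0$. Choose a set $U$ of nondegenerate points with $P(U)\ge1-\epsilon$ that is a finite union of images of closed cubes under charts. Choose $\Lambda\ge1$ so that each of the events $\|\xi_1\|>\Lambda h^w$ and $R_1>\Lambda$ has probability at most $\epsilon$. Call $i$ *regular* if $s_i\in U$ and $\|\xi_i\|\le\Lambda h^w$, and put

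$$\nu_n=\frac1n\sum_{i\text{ regular}}\delta_{x_i},\qquad \nu=\mathbb E\nu_n.$$

Constants may now depend on $\epsilon$.

***Lemma 3:*** There is $\delta>0$ such that, for large $n$,

$$\Pr\Big\{1\text{ is regular and }\int\mathcal N(x;\theta_1)\,\nu_n(dx)<\delta L\Big\}\le\epsilon.$$

*Proof:* Define

$$W=\iint\prod_{i=1}^n\Big(1-v+v\,\frac{\mathcal N(x_i;\theta)}{p_G(x_i)}\Big)\,\eta(1-v)^{\eta-1}\,dv\,G_0(d\theta).$$

The posterior of $(\eta,G)$ is its prior weighted by $\prod_ip_G(x_i)$. By (D3), the posterior mean of $W$ is therefore exactly one. Thus $W\le n$ with probability tending to one.

We also have $1/n\le\eta\le Cn$ with probability tending to one. To see this for a $\mathrm{Gamma}(c_1,c_2)$ prior, note that a partition with $T$ clusters multiplies the prior density by $\eta^{T-1}/\prod_{j=1}^{n-1}(\eta+j)$. By monotone likelihood ratios, $\eta$ lies stochastically between $\mathrm{Gamma}(c_1,c_2+\sum_{j=1}^{n-1}1/j)$ and $\mathrm{Gamma}(c_1+n-1,c_2)$.

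Work on these events and on that of Lemma 2, whose probability also tends to one for a suitable bounded set. Partition $S$ into $O(h^{-d})$ cells of diameter at most $h$. For a cell $\mathcal C$, pick $x\in\mathcal C$ and restrict the integral $W$ to $\theta\in\Theta_x$ and $h^d\le v\le2h^d$.

This region has measure at least $e^{-Ck}$, and $(1-v)^n\ge e^{-Ck}$ on it. By (6), $v\mathcal N(x_i;\theta)\ge cL$ for every regular $i$ with $s_i\in\mathcal C$. Hence

$$n\ge W\ge e^{-Ck}\prod_{i\text{ regular},\ s_i\in\mathcal C}\max\{1,cL/p_G(x_i)\}.$$

Taking logarithms and summing over the cells gives

$$\sum_{i\text{ regular}}\log_+\frac{cL}{p_G(x_i)}\le Cn.$$

For a small constant $\delta_1$, at most $\epsilon n/3$ regular indices therefore have $p_G(x_i)<\delta_1L$.

Let $\Theta'=\{\theta:\int\mathcal N(x;\theta)\nu_n(dx)<\delta L\}$. By (D2), the conditional expected number of the other regular indices with $\theta_i\in\Theta'$ is at most

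$$\frac n{\delta_1L}\int_{\Theta'}\int\mathcal N(x;\theta)\,\nu_n(dx)\,G(d\theta)\le\frac{n\delta}{\delta_1}.$$

Take $\delta=\epsilon\delta_1/3$ and use exchangeability. ∎

The geometric step uses two published results.

- *Yomdin–Gromov lemma* [20], [21]. A semialgebraic subset of $[-1,1]^N$ of dimension at most $d$ is the union of the images of at most $C$ maps $g:(0,1)^d\to\mathbb R^N$ of class $C^w$, whose derivatives of order at most $w$ are bounded by one. Here $C$ depends only on $N$, $w$ and the number and degrees of the defining polynomials.
- *Remez inequality* [22]. If $f$ is a polynomial of degree at most $\ell$ and $Z$ is a measurable subset of a ball $\mathcal B\subset\mathbb R^d$, then $\sup_{\mathcal B}|f|\le(4d|\mathcal B|/|Z|)^\ell\sup_Z|f|$.

***Lemma 4:*** Let $E=\{x:\|x-\mu\|_\Omega\le1\}$ and $0<p\le1$ satisfy

$$P(E\cap U)\gtrsim p,\qquad \Omega\gtrsim(np)^{-1/\gamma}I,\qquad \sqrt{\det\Omega}\lesssim p/L. \tag{9}$$

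For large $n$, we then have $p\asymp h^d$ and $\Omega\asymp\Sigma_*(x)$ for every $x\in E\cap U$. The constants depend on $E$ and $p$ only through those in (9).

*Proof:* Write $p=\kappa h^d$ and $\sigma=(np)^{-1/(2\gamma)}=\kappa^{-1/(2\gamma)}h^w$.

*Step 1: Reduction to a polynomial.* For one of the cubes $D$ and charts $\varphi$ defining $U$, the set $Z_0=\{u\in D:\varphi(u)\in E\}$ has measure $\gtrsim p$. Cut $D$ into subcubes of side $\asymp h^\tau$, where $\tau>0$ is fixed in Step 5. Let $H\lesssim h^{-\tau d}$ be the number of subcubes meeting $Z_0$. One of them, $D'$, has $|Z_0\cap D'|\gtrsim p/H$.

On $D'$, a Taylor polynomial $\tilde\varphi$, of degree depending on $\tau$, approximates $\varphi$ in $C^{w+1}$ to within $O(n^{-1/(2\gamma)})$. This error is $O(\min\{\sigma,h^w\})$. For large $n$, $\tilde\varphi$ embeds $D'$, and by Proposition 1 it satisfies (i)–(iii) uniformly.

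Let $\mathcal E=\{v:\|v\|_\Omega\le C\}$ with $C$ a large constant. Since $\Omega\gtrsim\sigma^2I$, the set

$$Z=\{u\in D':\tilde\varphi(u)-\mu\in\mathcal E\}$$

contains $Z_0\cap D'$. In Steps 2–4, the symbols $\lesssim$ and $\asymp$ may hide a power of $H$ whose exponent does not depend on $\tau$.

*Step 2: Derivatives inside the ellipsoid.* The set $\Omega^{-1/2}(\tilde\varphi(Z)-\mu)$ is semialgebraic of bounded complexity and lies in a fixed ball. Apply the Yomdin–Gromov lemma after rescaling. The maps $\psi=\tilde\varphi^{-1}(\mu+\Omega^{1/2}g)$ are of class $C^w$ and cover $Z$.

By the area formula, one of these maps has a point $t_0$ at which $B=D\psi(t_0)$ satisfies $|\det B|\gtrsim p$. Put $u_0=\psi(t_0)$. All the vectors

$$\partial^\beta(\tilde\varphi\circ\psi)(t_0)=\Omega^{1/2}\partial^\beta g(t_0),\qquad 1\le|\beta|\le w, \tag{10}$$

lie in a bounded multiple of $\mathcal E$.

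By the chain rule, the $\ell$th derivative of $\tilde\varphi\circ\psi$ is $D^\ell\tilde\varphi\circ\mathrm{Sym}^\ell B$ plus combinations of lower derivatives of $\tilde\varphi$. Moreover,

$$\prod_{\ell=1}^{w-1}|\det\mathrm{Sym}^\ell B|=|\det B|^{Q/d}.$$

The $r$ vectors in (10) with $|\beta|<w$ therefore span the osculating space $V$ of order $w-1$ of $\tilde\varphi$ at $u_0$. By (i), they span a parallelepiped of volume $\gtrsim p^{Q/d}$.

*Step 3: The scale.* Let $\mathcal E'$ be the projection of $\mathcal E$ onto $V^\perp$. We have $\mathrm{vol}\,\mathcal E\asymp\mathrm{vol}(\mathcal E\cap V)\,\mathrm{vol}\,\mathcal E'$. Step 2, (9) and (4) give

$$\mathrm{vol}\,\mathcal E'\lesssim p^{1-Q/d}/L=\kappa^a\sigma^{N-r},\qquad a=\frac{N-N_{w-1}}{2\gamma}>0. \tag{11}$$

Every semiaxis of $\mathcal E'$ is $\gtrsim\sigma$. The vectors in (10) with $|\beta|=w$ show that a bounded multiple of $\mathcal E'$ contains the image of the unit ball under $F\circ\mathrm{Sym}^wB$. By (iii) and homogeneity, the product of the $J$ largest semiaxes is

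$$\gtrsim p^{Jw/d}=\kappa^b\sigma^J,\qquad b=\frac{J(2\gamma w+d)}{2\gamma d}>a.$$

Comparison with (11) yields $\max\{1,\kappa^b\}\lesssim\kappa^a$. Since $0<a<b$, we obtain $\kappa\asymp1$. By (11), every semiaxis of $\mathcal E'$ is then $\asymp h^w$.

*Step 4: The shape.* For $u\in Z$ we have $\tilde\varphi(u)-\tilde\varphi(u_0)\in2\mathcal E$. The diameter of $D'$ tends to zero, so (ii) and Taylor's formula give

$$\|u-u_0\|^w\lesssim\mathrm{dist}\big(\tilde\varphi(u)-\tilde\varphi(u_0),V\big)\lesssim h^w.$$

Thus $(Z-u_0)/h$ lies in a ball of radius $\lesssim1$ about the origin and has measure $\gtrsim1$. On this set the polynomial

$$v\mapsto\Omega^{-1/2}\sum_{1\le|\beta|<w}h^{|\beta|}\partial^\beta\tilde\varphi(u_0)\,\frac{v^\beta}{\beta!}$$

has norm $\lesssim1$, because the Taylor remainder is $\lesssim h^w$ and $\Omega\gtrsim h^{2w}I$. By the Remez inequality, its coefficients are $\lesssim1$.

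The same coefficient bounds hold with $\varphi$ in place of $\tilde\varphi$. Hence (7) gives $\Omega\gtrsim\Sigma_*(\varphi(u_0))$. By (9) and $p\asymp h^d$, we also have $\det\Omega\lesssim\det\Sigma_*(\varphi(u_0))$. Together these imply $\Omega\asymp\Sigma_*(\varphi(u_0))$.

*Step 5: Removing $H$.* We have shown that

$$\mathrm{diam}\,E\lesssim H^{C_0}h\lesssim h^{1-C_0\tau d},$$

with $C_0$ independent of $\tau$. Choose $\tau=1/(1+C_0d)$. Since $\varphi$ is bi-Lipschitz on $D$, we get $\mathrm{diam}\,Z_0\lesssim h^\tau$, and so $H\lesssim1$. All the estimates above therefore hold with true constants. Finally, every $x\in E\cap U$ is within $O(h)$ of $\varphi(u_0)$, and (8) applies. ∎

*Completion of the proof:* Call $i$ *central* if it is regular and $R_i\le\Lambda$. This has probability at least $1-3\epsilon$. The clusters in which fewer than half the members are central contain at most twice as many indices as there are noncentral indices.

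Ellipsoids form a Vapnik–Chervonenkis class. The relative deviation inequality [23] gives, with probability tending to one,

$$\nu_n(E)\le2\nu(E)+C\,\frac{\log n}n\quad\text{for all ellipsoids }E. \tag{12}$$

With Lemmas 1 and 3, the following therefore hold together with (12), with probability at least $1-11\epsilon-o(1)$:

- index 1 is central, as are at least half the members of its cluster;
- $\alpha_1^\gamma\lesssim n_1$;
- $\int\mathcal N(x;\theta_1)\,\nu_n(dx)\ge\delta L$.

Work on this event, and put $E_R=\{x:\|x-\mu_1\|_{\Sigma_1}\le R\}$. Then

$$\int\mathcal N(x;\theta_1)\,\nu_n(dx)=\frac{(2\pi)^{-N/2}}{\sqrt{\det\Sigma_1}}\int_0^\infty\nu_n(E_R)\,Re^{-R^2/2}\,dR.$$

Since $\nu_n(E_R)$ increases with $R$ and $Re^{-R^2/4}$ is integrable, some $R\ge\Lambda$ satisfies

$$p:=\nu_n(E_R)\gtrsim e^{R^2/4}L\sqrt{\det\Sigma_1}. \tag{13}$$

The central members of the cluster lie in $E_R$, so

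$$np\ge n_1/2\gtrsim\alpha_1^\gamma,\qquad \Sigma_1\succeq\alpha_1^{-1}I\gtrsim(np)^{-1/\gamma}I. \tag{14}$$

As $L\ge1$, (13) and (14) give $(np)^{1+N/(2\gamma)}\gtrsim n$. Thus $np/\log n\to\infty$, and (12) gives $\nu(E_R)\ge p/4$. The noise is independent of the signal, so some fixed $\xi$ with $\|\xi\|\le\Lambda h^w$ has $P((E_R-\xi)\cap U)\ge p/4$.

Since $R^Ne^{-R^2/4}$ is bounded, the ellipsoid $E_R-\xi$, with $\Omega=R^2\Sigma_1$, satisfies (9). Lemma 4 gives $p\asymp h^d$ and $R^2\Sigma_1\asymp\Sigma_*(x)$ for $x\in(E_R-\xi)\cap U$.

Substituting these relations in (13) gives $e^{R^2/4}\lesssim R^N$, so $R\asymp1$. Because $x_1\in E_R$, we have $\|x-s_1\|\lesssim h$, and (8) yields $\Sigma_1\asymp\Sigma_*(s_1)$. It follows that

$$\|s_1-\mu_1\|_{\Sigma_1}\le R_1+\|\xi_1\|_{\Sigma_1}\lesssim1.$$

Finally, $r<N$ implies $\alpha_1^{-1}\le\lambda_{\min}(\Sigma_1)\lesssim h^{2w}$. With (14),

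$$k\lesssim\alpha_1^\gamma\lesssim n_1\lesssim np\lesssim k.$$

Since $\epsilon$ was arbitrary, Theorem 1 is proved. ∎

### D. Proof of Theorem 2

Put $t=h^{\rho_m}$, and let $q$ be the density of $\Phi x'$ for $x'\sim\hat p$. We first bound $q(\Phi x)$ from below.

Call $i$ *good* if the conclusions of Theorem 1 hold for it with a fixed large constant. Use the cells from Lemma 3. The sum over cells of the absolute differences between their $P$-mass and their share of the $s_i$ has expectation $O(k^{-1/2})$. The $P$-mass of the cells containing no good $s_i$ is thus at most the fraction of indices that are not good, plus $o_P(1)$.

With probability as close to one as we wish, $x$ is therefore within $h$ of a good $s_i$. Then (6) gives $\|x-\mu_i\|_{\Sigma_i}\lesssim1$, and projection does not increase Mahalanobis distance. Keeping only this component,

$$q(\Phi x)\gtrsim\frac{h^d}{\sqrt{\det(\Phi\Sigma_i\Phi^\top)}}\gtrsim\|\Phi\|^{-m}\,h^{d-(w_1+\dots+w_m)}.$$

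Since $w_1=\dots=w_d=1$, this says

$$1/q(\Phi x)=O_P(t^{m-d}). \tag{15}$$

Next put $f(x')=\|x'-x\|\,\mathbf 1\{\|x'-x\|>t\}$ and $\Psi(y)=q(y)\,\mathbb E_{\hat p}[f(x')\mid\Phi x'=y]$. Then

$$\|\hat x-x\|\le t+\Psi(\Phi x)/q(\Phi x). \tag{16}$$

Up to a constant Jacobian, $\Psi(y)$ is the integral of $f\hat p$ over the fiber $\Phi x'=y$. It is lower semicontinuous by Fatou's lemma. So $\Psi(\Phi x)$ is at most the lower limit of the averages of $\Psi$ over small balls around $\Phi x$.

For fixed $x'\ne x$, the density of $\Phi(x'-x)$ is at most $(2\pi)^{-m/2}\|x'-x\|^{-m}$. Fatou's lemma and Fubini's theorem give

$$\mathbb E_\Phi\Psi(\Phi x)\le(2\pi)^{-m/2}\int_{\|x'-x\|>t}\|x'-x\|^{1-m}\,\hat p(x')\,dx'.$$

Now average over $x\sim P$. Every ball of radius $s$ in $\mathbb R^N$ has $P$-mass $\lesssim\min\{s^d,1\}$. Summing over dyadic shells around $x'$ bounds the average by $Ct^{1+d-m}$ when $m\ge d+2$, and by $C\log(1/t)$ when $m=d+1$.

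Markov's inequality, (15) and (16) complete the proof, since $\rho_{d+1}=2$. ∎

### E. Discussion of the Results

For the prior of [1], the approximate rank overestimates $d$ once $N>N_2=(d^2+7d+4)/2$. For fixed $d$ and $\gamma$, and large $N$, (3) gives

$$w\sim\Big(\frac{(d+1)!\,N}{2\gamma}\Big)^{1/(d+1)},\qquad r\sim\frac{w^d}{d!}.$$

The growth exponent of the number of components depends only on $d$, $N$ and $\gamma$. The curvature of a nondegenerate manifold affects only constants.

Tuning $\gamma$ trades rank against accuracy. Suppose $N>r_2$. The approximate rank equals $d$ exactly when $\gamma>(N-r_2)/(2d+2)$. The accuracy exponent $2/(4\gamma+d)$ is then smaller than $(d+1)/(N-r_2)$. Within this family of priors, the correct rank thus forces a rate governed by the ambient dimension.

A better remedy is to take $\gamma$ small and to read $d$ from the spectrum, as in part 2 of Corollary 1. For large $N$ and $\gamma\asymp N^{-1/d}/\log N$, we have $w\asymp N^{1/d}$ and $\gamma Q\asymp N/\log N$. Proposition 1 still applies, and $\gamma w\to0$. The accuracy exponent then approaches $2/d$, the minimax exponent for estimating $C^2$ manifolds from noise-free samples [24].

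The base measure enters the proofs only through Lemmas 1 and 2. Both also hold for a normal–inverse-Wishart base measure, with $\gamma=1$ and $\alpha=\|\Sigma^{-1}\|$. Doubling $\Sigma$ multiplies that density by at least $ce^{c\alpha}$. The density is at least $e^{-Ck}$ on the set $\|\mu-x\|\le h^w$, $\|\Sigma-\Sigma_*(x)\|\le h^{2w}/2$, whose volume is of the order of a power of $h$. Theorems 1 and 2 therefore cover conjugate DP Gaussian mixtures as well.

## V. Examples

### A. Curves

Take $d=\gamma=1$, so that $N_\ell=(\ell+1)^2-3$. If a connected analytic curve lies in no hyperplane, the Wronskian of the coordinates of $\varphi'$ is not identically zero. Since $w\le N$, the curve is nondegenerate almost everywhere by Proposition 1. Whenever $N+3$ is not a square, the approximate rank converges to

$$\lfloor\sqrt{N+3}\rfloor-1.$$

This is the intrinsic dimension only for $N\le5$.

A Gaussian pulse of width $\varsigma$ and shift $u$, sampled at distinct times $t_j$, has coordinates $\varphi_j(u)=e^{-(t_j-u)^2/(2\varsigma^2)}$. This is an analytic embedding, because $\log(\varphi_1/\varphi_2)$ is a nonconstant affine function of $u$. The functions $1,\varphi_1,\dots,\varphi_N$ are linearly independent, so the curve lies in no hyperplane. For the values $N=128$ and $K=50$ used in [1], the limit is ten.

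### B. Higher Dimensions

The table lists the limits for nondegenerate manifolds, with $\gamma=1$ and $K\ge\max(r,2)$. The last two values of $N$ are the image sizes in [1].

| $d$ | $N$ | $w$ | Approximate rank | Components | Distance to $M$ |
|---|---|---|---|---|---|
| 1 | 3 | 2 | 1 | $n^{1/5}$ | $n^{-2/5}$ |
| 1 | 128 | 11 | 10 | $n^{1/23}$ | $n^{-2/23}$ |
| 2 | 784 | 12 | 77 | $n^{1/13}$ | $n^{-1/13}$ |
| 3 | 4096 | 13 | 454 | $n^{3/29}$ | $n^{-2/29}$ |

The hidden constants depend on $N$, the manifold and the hyperparameters. These are limits of the exact posterior, and they do not predict a particular finite run of a sampler.

## VI. Conclusion

On a generic manifold, a nonparametric MFA learns osculating spaces of an order set by the ambient dimension and the tail of the noise prior. This one integer determines the approximate rank, the growth of the number of components and the accuracy of the model. The learned model still reveals the intrinsic dimension through its spectra, and it supports closed-form recovery from $d+1$ measurements.

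Several cases are not covered. We have not treated critical $N$, a fixed truncation of the DP, or a noise level that does not decrease with $n$. We give no upper bound on the number of active factors at or below the noise level, nor on the number of clusters that together hold a vanishing fraction of the data. The exponents in Theorem 1 are exact, but we do not claim this for Theorem 2.

## Appendix

We prove Proposition 1. The product of the $J$ largest singular values of a linear map is the operator norm of its $J$th exterior power.

1) If $\dim V_w=r_w$, then (i) holds and $F$ is injective, which gives (ii). Take

$$J=r_w-r=\frac{d(N_w-N_{w-1})}{2\gamma w+d},$$

which is admissible because $N<N_w$. This $J$ is the dimension of $\mathrm{Sym}^w\mathbb R^d$. Hence $\wedge^J(F\circ\mathrm{Sym}^wB)=\wedge^JF\ne0$ whenever $\det B=1$.

2) Let $\Gamma$ be the Gram determinant of the derivatives of order less than $w$. Both $\Gamma$ and $\Gamma F$ are polynomial in the jet $(\partial^\beta\varphi)_{1\le|\beta|\le w}$. Condition (i) fails exactly when $\Gamma=0$. Given (i), condition (ii) fails when the coordinates of $\Gamma F$ have a common projective zero, which is an algebraic condition by elimination theory.

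For (iii) we use Hilbert's description of the null cone [25]. In a rational representation of $SL_d(\mathbb C)$, the orbit closure of a vector contains zero exactly when every nonconstant homogeneous invariant polynomial vanishes at that vector. Applied to $\wedge^J(\Gamma F)$ for the finitely many admissible $J\le N$, this shows that failure of (iii) is algebraic too. The degenerate jets thus form a real algebraic set.

If an invariant $\mathcal P$ of degree $e$ is nonzero at $v=\wedge^JF$, then

$$|\mathcal P(v)|=|\mathcal P(B\cdot v)|\le C\|B\cdot v\|^e.$$

This gives a locally uniform constant in (iii). Local uniformity in (i) and (ii) follows from continuity and compactness of the unit sphere.

In a connected analytic chart, the degenerate points are the zeros of an analytic function. They either fill the chart or have measure zero. Overlapping charts and connectedness give the last claim.

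3) At each $u$, the map from the coefficients of $f$ to the jet of $\varphi+f\circ\varphi$ is affine and onto, since $\varphi$ is an immersion. By Fubini's theorem it suffices to show that the algebraic set of degenerate jets is proper. If $r_w\le N$, this follows from part 1.

Otherwise put $q=N-r$, so that $d<q<r_w-r$. A finite union of proper algebraic sets is proper, so we may satisfy (ii) and (iii) separately, each together with (i). The map $F$ can be prescribed freely. For (ii), take $F(v,\dots,v)=(v_1^w,\dots,v_d^w,0,\dots,0)$.

For (iii), split the multi-indices of order $w$ into orbits under cyclic permutation of the coordinates. Each orbit has at most $d$ elements, so some union of orbits has size $J\in(q-d,q]$. This $J$ is admissible, because $q-d\ge N-N_{w-1}$.

Let $F$ send the corresponding monomial basis tensors to orthonormal vectors, and the others to zero. The chosen multi-indices sum to a multiple of $(1,\dots,1)$. Hence $v=\wedge^JF$ is fixed by the diagonal matrices of determinant one.

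We finish with the argument of Kempf and Ness [26]. Use a Hermitian norm invariant under $SU(d)$. For traceless Hermitian $X$, the function $t\mapsto\|e^{tX}\cdot v\|^2$ is convex. Its derivative at zero is linear in $X$ and is unchanged when $X$ is conjugated by a diagonal unitary matrix. Averaging over these conjugations replaces $X$ by its diagonal part, for which the derivative vanishes. Thus $\|e^X\cdot v\|\ge\|v\|$, and the polar decomposition gives (iii). ∎
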